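# A Short Proof of the Circuit Complexity Bound for RoPE-based Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit complexity gives a precise way to describe what one forward pass of a Transformer can compute. Chen, Li, Liang, Long, Shi and Song showed that Transformers with Rotary Position Embedding ($\mathsf{RoPE}$), $\mathrm{poly}(n)$ precision, $O(1)$ layers and hidden dimension $O(n)$ can be simulated in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$. Their proof imports a library of floating-point circuits and builds circuits for sine and cosine on top of it. In this work, we give a simpler proof that starts from integer arithmetic. Rotations and softmax weights are both values of the complex exponential, and one circuit computes both. It works in exact arithmetic, needs no case analysis on quadrants, and takes its two constants from the single series for $\log(1+\mathbf i)$. What remains of an attention layer is matrix products and division.

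## 1 Introduction

Large Language Models are built on the Transformer [VSP+17], so it is important to know which problems this architecture can solve. Threshold circuits have been the main source of upper bounds. Merrill and Sabharwal [MS23a, MS23b] placed log-precision Transformers in uniform $\mathsf{TC}^0$, and Chiang [Chi25] extended this to polynomial precision.

Many current models encode positions with $\mathsf{RoPE}$ [SAL+24], which rotates queries and keys through position-dependent angles. Chen et al. [CLL+24, Theorem 4.8] showed that the $\mathsf{TC}^0$ bound still holds for these models. They begin with Chiang's circuits for floating-point operations, iterated sums, iterated products and the real exponential. They add a floor operation and circuits for sine and cosine, and then assemble the network. This suggests a question:

> *Does $\mathsf{RoPE}$ need any argument beyond the one that softmax already needs?*

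We show that a single construction serves both. The usual way to compute $e^x$ is to reduce $x$ modulo $\ln 2$ and sum a Taylor series. For complex $z$ we do the same, and also reduce the imaginary part modulo $2\pi$. Since $2\pi\mathbf i$ is a full period, that reduction never has to be undone. Both moduli come from one identity:

$$\sum_{j\ge1}\frac1j\Big(\frac{1+\mathbf i}{2}\Big)^j=\log(1+\mathbf i)=\frac{\ln 2}{2}+\frac{2\pi}{8}\,\mathbf i. \tag{1}$$

We work with exact fractions and round only at the end, so there are no intermediate rounding errors to follow. The two proofs compare as follows.

| | [CLL+24], with the lemmas it imports from [Chi25] | This proof |
|---|---|---|
| Power series | four ($\ln2$, $\exp$, $\sin$, $\cos$), with $\pi$ assumed available | two ($\log(1+\mathbf i)$, $\exp$) |
| Argument reduction | modulo $\ln 2$; separately modulo $\pi/2$, with a reflection and a swap of $\sin$ and $\cos$ | one division with remainder per coordinate |
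| Floating-point floor and iterated product | needed | not needed |
| Binary operations | a separate routine for each | special cases of rounding and summation |
| Iterated sum | blocks, then three cases | blocks, then one formula |

Our contributions are the following.

- We compute $\exp$, $\cos$ and $\sin$ with one circuit (Lemma 4.1 and Corollary 4.2).
- We derive the main theorem of [CLL+24] without assuming any lemma of [CLL+24] or [Chi25] (Theorem 4.6). The only circuits we import are those for integer arithmetic.
- We recover the hardness of arithmetic and Boolean formula evaluation (Theorem 5.3).

As in [Chi25, CLL+24], the model evaluates $\exp$, $\cos$ and $\sin$ by routines that the proof constructs. Ours have relative error at most $2^{-p}$ at precision $p$, barring overflow and underflow. For $\cos$ and $\sin$ this holds at all angles up to $2^{\mathrm{poly}(n)}$, while the frequencies specified in [CLL+24] give angles $O(n)$. Section 7 discusses still larger angles.

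**Roadmap.** Section 2 describes earlier work, and Section 3 fixes the model. Section 4 proves the circuit complexity bound, and Section 5 derives the hardness results. Sections 6 and 7 contain the conclusion and a discussion of scope.

## 2 Related Work

**Complexity and Elementary Functions.** Evaluating power series with threshold circuits is a standard method [RT92]. It became $\mathsf{DLOGTIME}$-uniform through the work of Hesse, Allender and Barrington [HAB02]. The closest precedent for Lemma 4.1 is due to Jeřábek [Jeř23]. He approximates the complex exponential over $\mathbb Q(\mathbf i)$, uses its periodicity, and derives the trigonometric functions from it. His output is a plain fraction, so $\operatorname{Re}z$ must be at most polynomial, whereas attention scores can be exponentially large. We therefore split off a power of two, as Chiang [Chi25, Lemma 12] does for real arguments.

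Identity (1) is classical, and series of this kind underlie [BBP97]. Irrationality measures have been used before to certify approximations in $\mathsf{TC}^0$ [DP12]. Our contribution is to combine these ingredients into one short argument.

**Limitations of Transformers.** Our number system is that of [Chi25]. The block decomposition in Lemma 4.3 is also Chiang's [Chi25, Lemma 11], and we only merge his cases by the standard sticky-bit device. The last step, composing constantly many parallel stages, follows [MS23a, Chi25, CLL+24]. The complex form of $\mathsf{RoPE}$ appears already in [SAL+24].

Later work extends the bound to tensor attention using the same floating-point library [LLS+24], studies $\mathsf{RoPE}$ at fixed precision [JSLC26, LSH+26], and shows that $\mathsf{TC}^0$ is tight for padded models [LSH+26]. We know of no earlier simplification of the proof at polynomial precision.

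## 3 Preliminary

Section 3.1 sets notation, and Section 3.2 states the facts about circuits that we use. Sections 3.3 and 3.4 define the number system and the Transformer.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_n$ for the all-ones vector, and $\mathbf i=\sqrt{-1}$. A rational number is a pair of binary integers, not necessarily in lowest terms. An element of $\mathbb Q(\mathbf i)$ is a pair of rationals. The size and accuracy parameters $n,d,p,q,B$ are given in unary.

### 3.2 Circuit Complexity

**Definition 3.1** (Uniform $\mathsf{TC}^0$). A function on bit strings is in $\mathsf{TC}^0$ if it is computed by a $\mathsf{DLOGTIME}$-uniform family of constant-depth, polynomial-size circuits with $\mathsf{NOT}$ gates and unbounded fan-in $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{MAJORITY}$ gates.

**Fact 3.2** (Closure, [BIS90]). $\mathsf{TC}^0$ is closed under composition, under definition by cases, and under applying a function in parallel to polynomially many arguments.

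**Fact 3.3** (Integer arithmetic, [BIS90, HAB02]). The following operations on binary integers are in $\mathsf{TC}^0$: comparison, bit length, $\lfloor a/b\rfloor$, and the sum and product of a list.

**Corollary 3.4** (Exact arithmetic). Comparisons, quotients, floors, and sums and products of lists of rationals are in $\mathsf{TC}^0$. So is the value at $w\in\mathbb Q(\mathbf i)$ of a polynomial given by its list of rational coefficients.

*Proof.* Add or compare fractions over the product of their denominators. Products, quotients and floors are immediate. For a polynomial, expand each $(u+\mathbf iv)^j$ by the binomial theorem. This gives polynomially many terms, whose binomial coefficients are quotients of factorials. ∎

### 3.3 Floating-Point Numbers

**Definition 3.5** (Floats and their operations, [Chi25, CLL+24]). For $p\ge2$, let $\mathbb F_p$ be the set of numbers $a2^t$, stored as pairs of binary integers with
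$$|a|\in\{0\}\cup[2^{p-1},2^p),\qquad t\in[-2^p,2^p).$$
Let $\operatorname{round}_p(x)$ be the float nearest to $x$. A tie goes to the even significand, or to $0$ if $0$ is a candidate. A product or quotient of two floats, and a sum of any number of floats, is the exact result rounded once. Division by zero returns $0$.

The guard-bit formulas in [Chi25, CLL+24] are there to implement this rounding rule [Chi25, Lemma 10]. We work with the rule itself.

**Lemma 3.6** (Rounding in $\mathsf{TC}^0$). Given $r\in\mathbb Q$ and a binary integer $t$, we can compute $\operatorname{round}_p(r2^t)$ in $\mathsf{TC}^0$. In particular, products and quotients of two floats are in $\mathsf{TC}^0$.

*Proof.* We may assume $r>0$. Two bit lengths and a comparison give the integer $s$ with $r2^{-s}\in[2^{p-1},2^p)$, and $|s|$ is polynomially bounded. Round $r2^{-s}$ to the nearest integer $a$, with ties to even. Return $a2^{t+s}$, renormalized if $a=2^p$.

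If the exponent is too large, return the largest float instead. If $t+s<-2^p$, the answer is $0$ or the least positive float. It is the latter exactly when $t+s=-2^p-1$ and $r2^{-s}>2^{p-1}$. ∎

**Definition 3.7** (Accurate routines). A float is an *accurate value* of $u\in\mathbb R$ if it equals $\operatorname{round}_p(v)$ for some $v$ with $|v-u|\le2^{-3p}|u|$. Maps $\widehat\exp,\widehat\cos,\widehat\sin:\mathbb F_p\to\mathbb F_p$ are *$B$-accurate routines* if

- $\widehat\exp(x)$ is an accurate value of $e^x$ for every $x$, and
- $\widehat\cos(x)$ and $\widehat\sin(x)$ are accurate values of $\cos x$ and $\sin x$ whenever $|x|\le2^B$.

Barring overflow and underflow, an accurate value meets the tolerance $2^{-p}$ of [CLL+24]. Indeed, the relative error of rounding is largest at the first midpoint above a power of two, where it equals $1/(2^p+1)$. The total relative error is thus at most $1/(2^p+1)+2^{1-3p}\le2^{-p}$.

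### 3.4 Transformer Blocks

**Definition 3.8** ($\mathsf{RoPE}$ attention layer, [CLL+24]). Let $d$ be even. The parameters are $W_Q,W_K,W_V\in\mathbb F_p^{d\times d}$ and frequencies $\theta_1,\dots,\theta_{d/2}\in\mathbb F_p$. For an integer $r$, let $R_r$ be block diagonal with blocks
$$\begin{bmatrix}\cos r\theta_k&-\sin r\theta_k\\ \sin r\theta_k&\cos r\theta_k\end{bmatrix},\qquad k\in[d/2].$$
For $X\in\mathbb F_p^{n\times d}$, put
$$A_{i,j}=\exp\big(X_{i,*}W_QR_{j-i}W_K^\top X_{j,*}^\top\big),\qquad D=\operatorname{diag}(A\mathbf 1_n),\qquad \mathsf{Attn}(X)=D^{-1}AXW_V.$$
All operations are those of Definition 3.5, with any fixed bracketing of the matrix products. The functions $\exp,\cos,\sin$ are evaluated by routines $\widehat\exp,\widehat\cos,\widehat\sin$.

For the frequencies, [CLL+24] refers to the choice $\theta_k=10000^{-2(k-1)/d}\le1$ of [SAL+24]. With $B=4p+n$, every resulting angle is at most $2^B$ in absolute value. A larger polynomial $B$ covers any frequencies of size $2^{\mathrm{poly}(n)}$.

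**Definition 3.9** (Multi-layer $\mathsf{RoPE}$-based Transformer, [CLL+24]). Given attention layers $\mathsf{Attn}_1,\dots,\mathsf{Attn}_m$ and maps $g_0,\dots,g_m:\mathbb F_p^{n\times d}\to\mathbb F_p^{n\times d}$, let
$$\mathsf{TF}=g_m\circ\mathsf{Attn}_m\circ\cdots\circ g_1\circ\mathsf{Attn}_1\circ g_0.$$

Our circuits read the parameters as additional inputs. This covers both fixed parameters and parameters generated uniformly from $n$.

## 4 Complexity of RoPE-based Transformers

Sections 4.1 and 4.2 supply the two ingredients of the proof, the exponential and matrix products. Section 4.3 combines them into an attention layer. Section 4.4 treats the other common layers, and Section 4.5 gives the main result.

### 4.1 Approximating the Complex Exponential

**Lemma 4.1** (Complex exponential in $\mathsf{TC}^0$). Given $z\in\mathbb Q(\mathbf i)$ and $q\ge1$, we can compute in $\mathsf{TC}^0$ a binary integer $k$ and $y\in\mathbb Q(\mathbf i)$ such that
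$$|2^ky-e^z|\le2^{-q}|e^z|.$$

*Proof.* Let $L$ be the length of the encoding of $z$, so that $|z|\le2^L$. Put $N=q+L+23$. Define rationals $\alpha,\beta$, integers $k,\ell$, and $w,y\in\mathbb Q(\mathbf i)$ by

$$
\begin{aligned}
\frac\alpha2+\frac\beta8\,\mathbf i&=\sum_{j=1}^{2N}\frac1j\Big(\frac{1+\mathbf i}2\Big)^j,\\
z&=k\alpha+\ell\beta\,\mathbf i+w,\qquad 0\le\operatorname{Re}w<\alpha,\quad 0\le\operatorname{Im}w<\beta,\\
y&=\sum_{j=0}^{N-1}\frac{w^j}{j!}.
\end{aligned}
$$

These are two polynomial evaluations and two divisions with remainder. By Corollary 3.4 they can be done exactly in $\mathsf{TC}^0$.

It remains to bound the error. The omitted tail of (1) is at most $\frac1{2N}\sum_{j>2N}2^{-j/2}\le2^{-N}/8$. So $\alpha$ and $\beta$ are within $2^{-N}$ of $\ln2$ and $2\pi$, and in particular $|w|\le\alpha+\beta<7$. Since $e^{2\pi\mathbf i\ell}=1$,

$$\frac{2^ky}{e^z}=\frac{y}{e^w}\cdot e^\eta,\qquad\text{where }\eta=k(\ln2-\alpha)+\ell(2\pi-\beta)\,\mathbf i.$$

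For the first factor, $|e^w|\ge1$ gives
$$\Big|\frac y{e^w}-1\Big|\le\sum_{j\ge N}\frac{7^j}{j!}\le2^{-N}e^{14}<2^{21-N}\le2^{-q-2}.$$
For the second, $|k|+|\ell|\le2^{L+2}$ gives $|\eta|\le2^{L+2-N}$, so $|e^\eta-1|\le2|\eta|\le2^{-q-2}$. The product of the two factors is therefore within $2^{-q}$ of $1$. ∎

**Corollary 4.2** (The three routines in $\mathsf{TC}^0$). If $4p\le B\le\mathrm{poly}(n)$, then there are $B$-accurate routines in $\mathsf{TC}^0$.

*Proof.* Suppose $2^{-B}\le|x|\le2^B$. Then the float $x$ is a multiple of $2^{-2B}$, so it can be written as a fraction with $O(B)$ bits. Apply Lemma 4.1 with $q=128B$ to $z=x$ and to $z=\mathbf ix$. This gives $e^x$ with relative error at most $2^{-128B}$, and $\cos x$ and $\sin x$ with absolute error at most $2^{-128B}$. By Lemma A.1, $|\cos x|,|\sin x|\ge2^{-127B}$. All three relative errors are thus at most $2^{-B}\le2^{-3p}$, and we round by Lemma 3.6.

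The other inputs need no computation. If $|x|<2^{-B}$, return $1,1,x$ for $\exp,\cos,\sin$. Each has relative error at most $2|x|\le2^{-3p}$. If $|x|>2^B$, then $\operatorname{round}_p(e^x)$ is the largest float or $0$, according to the sign of $x$. Return that value, and set $\widehat\cos(x)=1$ and $\widehat\sin(x)=0$. ∎

### 4.2 Computing Matrix Products

An exact sum of floats can have exponentially many bits. The next proof, which condenses that of [Chi25, Lemma 11], keeps only a short leading part and one sign.

**Lemma 4.3** (Sums and matrix products in $\mathsf{TC}^0$). The rounded sum of a list of floats is in $\mathsf{TC}^0$. Hence so is the product of two matrices over $\mathbb F_p$.

*Proof.* Let $S=\sum_{j=1}^Na_j2^{t_j}$ and $G=2p+N+2$. Sort the terms by decreasing exponent, and cut the list into blocks wherever the exponent drops by more than $G$. The rank of a term and the index of its block are counts of comparisons, so both are in $\mathsf{TC}^0$.

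The exponents within a block differ by at most $NG$. So a block with least exponent $t$ sums to $M2^t$, where the integer $M$ has polynomial length and is computed exactly by Fact 3.3. All terms after this block together have absolute value less than
$$N2^{p+t-G}\le2^{t-p-2}. \tag{2}$$

If every block sums to zero, return $0$. Otherwise let $M2^t$ be the first nonzero block sum. Let $\sigma$ be the sign of the next nonzero block sum, or $0$ if there is none. Applying (2) to these two blocks gives $S=(M+\delta)2^t$ with $|\delta|<2^{-p-2}$ and $\operatorname{sign}\delta=\sigma$. We claim that
$$\operatorname{round}_p(S)=\operatorname{round}_p\big((M+\sigma2^{-p-2})\,2^t\big),$$
which Lemma 3.6 computes.

For $\sigma=0$ the two arguments are equal. Otherwise both have absolute value above $2^{t-1}$ and lie strictly between the same two consecutive multiples of $2^{t-p-1}$. A midpoint of adjacent floats has at most $p+1$ significant bits, so any midpoint that large is a multiple of $2^{t-p-1}$. No midpoint therefore equals or separates the two arguments, and the claim follows.

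Each entry of a matrix product is a rounded sum of rounded products, and all entries are computed in parallel. ∎

### 4.3 Computing a Single RoPE-based Attention Layer

**Lemma 4.4** (Attention in $\mathsf{TC}^0$). If $p,d\le\mathrm{poly}(n)$ and the routines $\widehat\exp,\widehat\cos,\widehat\sin$ are in $\mathsf{TC}^0$, then $\mathsf{Attn}$ is in $\mathsf{TC}^0$.

*Proof.* Definition 3.8 is evaluated in five stages.

1. Form the angles $\operatorname{round}_p(r\theta_k)$ for $|r|<n$ and $k\in[d/2]$, and apply $\widehat\cos$ and $\widehat\sin$.
2. For every pair $(i,j)$, compute the score by four matrix products.
3. Apply $\widehat\exp$ to every score.
4. Compute $A\mathbf 1_n$ and $AXW_V$ by three matrix products.
5. Divide row $i$ of $AXW_V$ by $D_{i,i}$.

By the hypothesis and Lemmas 3.6 and 4.3, each stage consists of constantly many rounds of polynomially many parallel $\mathsf{TC}^0$ operations. A different bracketing only reorders such rounds. Fact 3.2 completes the proof. ∎

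### 4.4 Computing Other Building Blocks

The main theorem assumes that each $g_i$ is in $\mathsf{TC}^0$. For completeness, we check this for the two examples in [CLL+24].

**Lemma 4.5** (MLP and layer normalization in $\mathsf{TC}^0$; proof in Appendix B). Let $p,d\le\mathrm{poly}(n)$. The row-wise maps $x\mapsto Wx+b$ and $x\mapsto(x-\mu\mathbf 1_d)/\sqrt{\nu}$, where $\mu$ and $\nu$ are the mean and variance of the entries of $x$, are in $\mathsf{TC}^0$, with an accurate value used for the square root.

### 4.5 Main Result: Circuit Complexity Bound

**Theorem 4.6** (Main result; Theorem 4.8 of [CLL+24]). Let $p\le\mathrm{poly}(n)$, $m=O(1)$ and $d\le O(n)$, or more generally $d\le\mathrm{poly}(n)$. Suppose that $g_0,\dots,g_m$ are in $\mathsf{TC}^0$. Evaluate $\exp,\cos,\sin$ by the $B$-accurate routines of Corollary 4.2, for any $4p\le B\le\mathrm{poly}(n)$, or by any other $\mathsf{TC}^0$ routines. Then a $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ circuit family computes every bit of $\mathsf{TF}(X)$, for all inputs and parameters over $\mathbb F_p$.

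*Proof.* By Corollary 4.2 and Lemma 4.4, every $\mathsf{Attn}_i$ is in $\mathsf{TC}^0$. So $\mathsf{TF}$ is a composition of $2m+1=O(1)$ functions in $\mathsf{TC}^0$, and Fact 3.2 applies. ∎

## 5 Hardness

Section 5.1 recalls two problems, and Section 5.2 shows that they are hard for the model. Here $\mathsf{NC}^1$ is the uniform class, which equals $\mathsf{ALOGTIME}$ and contains $\mathsf{TC}^0$.

### 5.1 Formula Evaluation Problems

**Definition 5.1.** The *Boolean formula value problem* asks for the value of a fully parenthesized formula over $0,1,\neg,\wedge,\vee$. The *arithmetic formula evaluation problem* over $\mathbb S$ asks for the value of a formula in the operations of $\mathbb S$ at given arguments. We take $\mathbb S$ to be the Boolean semiring with negation, or any fixed ring with $0\ne1$.

**Fact 5.2** ([Bus87]). The Boolean formula value problem is $\mathsf{NC}^1$-complete under deterministic log-time reductions.

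### 5.2 Hardness Results

A Transformer *solves* a problem if it gives the correct answer on every instance, where the input embedding and the read-out are in $\mathsf{TC}^0$.

**Theorem 5.3** ([CLL+24, Section 5]). If $\mathsf{TC}^0\ne\mathsf{NC}^1$, then no Transformer as in Theorem 4.6 solves either problem of Definition 5.1.

*Proof.* By Theorem 4.6, any problem that such a Transformer solves is in $\mathsf{TC}^0$. Fact 5.2 then settles the Boolean problem and the Boolean semiring.

Over a ring, rewrite $(\neg\varphi)$ as $(1-\varphi)$, $(\varphi\wedge\psi)$ as $(\varphi\times\psi)$, and $(\varphi\vee\psi)$ as $(1-((1-\varphi)\times(1-\psi)))$. This preserves values and replaces each symbol by a string of bounded length. The string for a parenthesis depends on its connective, which is found by counting nesting depth. So the Boolean problem reduces to the arithmetic one in $\mathsf{TC}^0$. ∎

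## 6 Conclusion

We derived the uniform $\mathsf{TC}^0$ bound for $\mathsf{RoPE}$-based Transformers from two lemmas, one for the complex exponential and one for rounded sums. Softmax attention without positional embeddings already needs the second lemma and the real case of the first. The construction for $\mathsf{RoPE}$ only has to allow the argument of the exponential to be imaginary.

## 7 Discussion

**Relative error.** Lemma A.1 uses Mahler's theorem on $\pi$. It serves only to certify that the entries of a rotation have small relative error near the zeros of sine and cosine. The construction, its absolute error bound and its membership in $\mathsf{TC}^0$ do not depend on it. Lemma 4.1 of [CLL+24] states a relative bound, but its proof estimates only the absolute truncation error. Completing that proof would require a bound like Lemma A.1, a computation of $\pi$, the signs of the quadrants, and control of the intermediate roundings.

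**Very large angles.** The same lemma of [CLL+24] is worded for every float, including $x=2^E$ with $E$ close to $2^p$. We do not claim accurate sines and cosines there. The argument in [CLL+24] does not give them either, since reduction in $p$-bit arithmetic loses the phase. Such values would yield $2^E/(2\pi)$ modulo $1$, to about $p$ bits, in time polynomial in $\log E$, and we know of no such algorithm.

These angles never arise from the specified frequencies. Moreover, when $|x|>2^B$, the reals that round to $x$ fill an interval longer than $2\pi$. The identity rotation that we return is therefore exact for a real angle with the same $p$-bit representation. If other values are wanted, the matrices $R_r$, which do not depend on $X$, can be supplied with the parameters. The proof then applies with stage 1 of Lemma 4.4 omitted.

## Appendix

### A The Lower Bound Used in Corollary 4.2

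Mahler [Mah53] proved that $|\pi-a/b|>b^{-42}$ for all integers $a,b>2$.

**Lemma A.1.** Let $B\ge2$ be an integer, and let $x$ be a multiple of $2^{-2B}$ with $2^{-B}\le|x|\le2^B$. Then $|\cos x|,|\sin x|\ge2^{-127B}$.

*Proof.* Write $2|x|=a/2^{2B}$ with an integer $a>2$. Let $h\pi$ be the multiple of $\pi$ nearest to $2|x|$, and let $\Delta$ be the distance between them. Then $0\le h\le2^B$. If $h=0$, then $\Delta\ge2^{-B}$. Otherwise
$$\Delta=h\,\Big|\pi-\frac a{2^{2B}h}\Big|>(2^{3B})^{-42}=2^{-126B}.$$
In either case, both $|\cos x|$ and $|\sin x|$ are at least $\frac12|\sin2x|=\frac12\sin\Delta\ge\Delta/\pi\ge2^{-127B}$. ∎

### B Proof of Lemma 4.5

Apart from the square root, both maps consist of constantly many rounds of sums, products and quotients. Lemmas 3.6 and 4.3 cover these.

For the square root we use the binomial series, as in [Chi25, Lemma 12]. The case $\nu=0$ is trivial. Otherwise write $\nu=u4^s$ with $u\in[1/4,1)$ rational and $s$ a binary integer. Then $\sqrt\nu=2^s\sum_{j\ge0}\binom{1/2}j(u-1)^j$. The coefficients have absolute value at most $1$, and $\sqrt u\ge1/2$. So the first $9p+9$ terms give relative error at most $8(3/4)^{9p+9}\le2^{-3p}$. Sum them by Corollary 3.4 and round by Lemma 3.6. ∎
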